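\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bi}{\mathbf{i}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bY}{\mathbf{Y}_{LL}}
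\newcommand{\cS}{\mathcal{S}}\newcommand{\eps}{\varepsilon}
\newcommand{\vin}{\mathbf{v}^{\mathrm{initial}}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Polynomial-Time Admissibility Test, Complete up to Any Fixed Tolerance, for Microgrids of Bounded Relative Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of power injections is admissible if no continuous trajectory of the electrical state, started at a given state and driven by injections in the set, can reach a security limit or a singular load-flow Jacobian. Wang, Stai and Le Boudec gave a polynomial-time sufficient test, with no guarantee on which admissible sets it recognizes. We give a test with such a guarantee, for polytopes of injections in grids with one slack bus, $PQ$ buses and any topology. Fix a tolerance $\eps$, a bound on the ratio of the voltage limits, and a bound $K$ on the relative capacity (the total capacity times the largest entry of the impedance matrix, in per unit). Then the test runs in polynomial time and never accepts an inadmissible set. It accepts every set that stays admissible when each bus may deviate by a further $\eps$ times its capacity. The key step shows that such a set has a margin from singularity that does not depend on the number of buses. For $K\geq1$, this margin and the constant factor in the running time are not explicit. For resistive-inductive grids with fixed $K<1$, the factor is $2^{O(1/\eps)}$, which is optimal under the Gap Exponential Time Hypothesis. Without a bound on $K$, no such test exists for small $\eps$ unless $\mathrm{P}=\mathrm{NP}$.
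\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$N$, $L$ & Numbers of $PQ$ buses and of security constraints\\
$\bv,\bi,\bs,\bw$ & Nodal voltages, currents, injections, and zero-load voltages\\
$\bZ$, $\bF()$ & Impedance matrix and load-flow map\\
$\bR()$, $\bD()$ & Load-flow residual and its derivative\\
$q_\ell()$, $q_\ell^{\lim}$ & Quantity monitored by constraint $\ell$, and its limit\\
$\cS$, $\cS^{+\eps}$ & Uncertainty set and its enlargement\\
$\sigma_j$, $P$ & Capacity of bus $j$, and total capacity\\
$K$, $\Gamma=1+2K$ & Bound on the relative capacity, and a Lipschitz constant\\
$\eta,\mu,\delta$ & Security margin, non-singularity margin, resolution of the method\\
$I$ & Length of the input in bits\\
$\bx\by$, $\bx/\by$, $\bar\bx$ & Entrywise product, quotient and conjugate of vectors
\end{tabular}

\section{Introduction}
\subsection{Background}
A microgrid controller usually knows the power injections only up to an uncertainty set $\cS$. It needs the electrical state to remain within its limits and away from voltage collapse, however the injections move inside $\cS$. Wang, Stai and Le Boudec \cite{WSL}, building on \cite{Vcontrol}, call this property admissibility. It concerns one branch of the load-flow solutions, namely the branch through the present state. Other secured solutions may exist, and a test has to tell them apart.

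The method of \cite{WSL} first builds a convex set of non-singular states from the condition in \cite{WCW}. It then uses semi-definite relaxations to show that the state cannot leave the secured part of this set. Theorems 4 and 5 of \cite{WSL} state that the method is correct when it accepts and that it runs in polynomial time. They do not say when it accepts. In fact, there are initial states for which it accepts no set at all (Section~\ref{sec:example}).

Related certificates use fixed-point theorems \cite{BZ,WBLP}, moment relaxations \cite{DT}, topological degree \cite{DKLR} and convex restrictions \cite{LTMR}. These too are sufficient conditions. For networks of bounded treewidth, \cite{BM} solves optimal power flow to any fixed tolerance in polynomial time, but does not address which solutions are connected to a given state. Exact AC feasibility is NP-hard \cite{LGV,BV}. We know of no earlier polynomial-time admissibility test for general meshed grids whose conservatism can be made arbitrarily small.

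We obtain such a test by bounding the relative capacity $K$, while leaving the topology free. In a resistive-inductive grid, the relative capacity is the installed power divided by the smallest short-circuit power. It is a natural parameter for a microgrid, where many small resources share one connection. The same product appears in an existence condition of \cite{BZ}, where it must be small. Here it can be any constant, so the secured region may contain singular states and multiple solutions.

\subsection{Main Contributions}
1) Theorem~\ref{thm:main} is the main result. Fix $K$, the ratio of the voltage limits, and $\eps>0$. Then a polynomial-time test accepts only admissible polytopes, and it accepts every polytope whose $\eps$-enlargement is admissible. No convex non-singular set of states is needed, and the polytope may couple the buses. The theorem has two ingredients.
\begin{itemize}
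\item Theorem~\ref{thm:margin} shows that admissibility of the enlargement forces margins from the security limits and from singularity, both independent of $N$.
\item Theorem~\ref{thm:method} gives a method that accepts every polytope with given margins, with an explicit running time.
\end{itemize}

2) Theorem~\ref{thm:lower} shows that neither $K$ nor $\eps$ can be left free unless $\mathrm{P}=\mathrm{NP}$. Under Gap-ETH, it also shows that our factor $2^{O(1/\eps)}$ for resistive-inductive grids with fixed $K<1$ cannot be improved to $2^{o(1/\eps)}$.

All proofs are in the Appendix.

\section{Grid Model and Theoretical Foundations}\label{sec:model}
\subsection{Grid Model}
We use the model of \cite{WSL}. There are one slack bus and $N$ $PQ$ buses. The reduced admittance matrix $\bY$ is invertible, $\bZ\triangleq\bY^{-1}$, and
\[
\bv=\bw+\bZ\bi,\qquad \bs=\bF(\bv)\triangleq\bv\,\bar\bi .
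\]
No other property of $\bZ$ is assumed. In particular, wye-connected multi-phase grids are covered, with one index for each bus and phase.

A state is \emph{secured} if it satisfies $L$ constraints, each of the form
\[
|q_\ell(\bv)|<q_\ell^{\lim}\quad\text{or}\quad|q_\ell(\bv)|>q_\ell^{\lim},\qquad
q_\ell(\bv)=q_\ell^0+\sum_j h_{\ell j}i_j,\quad q_\ell^{\lim}>0 .
\]
They include the voltage limits $V_j^{\min}<|v_j|<V_j^{\max}$ at all buses and any limits on branch currents. We choose the base voltage so that $\min_jV_j^{\min}=1$, and let $V^{\max}\geq\max_jV_j^{\max}$.

The uncertainty set $\cS$ is a polytope given by linear inequalities. It comes with \emph{capacities} $\sigma_j>0$ such that $|s_j|\leq\sigma_j$ on $\cS$. We put $P\triangleq\sum_j\sigma_j$ and let $K$ be a bound on the \emph{relative capacity}:
\[
P\max_{j,k}|Z_{jk}|\leq K,\qquad \Gamma\triangleq1+2K .
\]
All input data are rational. Write $|h|_1\triangleq|\mathrm{Re}\,h|+|\mathrm{Im}\,h|$. We discard constraints with constant $q_\ell$ and scale the others so that
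\begin{equation}\label{eq:scale}
\sum_j|h_{\ell j}|_1\,\sigma_j=1 .
\end{equation}

The grid is \emph{resistive-inductive} if $\mathrm{Re}\,\bY$ and $-\mathrm{Im}\,\bY$ are symmetric and positive semi-definite. This holds when all branches and shunts have non-negative resistance and reactance, with arbitrary $R/X$ ratios. The identity $\bar\bZ=\bZ^H\bY\bZ$ then shows that $\mathrm{Re}\,\bZ$ and $\mathrm{Im}\,\bZ$ are positive semi-definite. Hence $\max_{j,k}|Z_{jk}|=\max_j|Z_{jj}|$, the reciprocal of the smallest short-circuit power.

On $\Omega\triangleq\{\bu:|u_j|\geq1\ \forall j\}$, define
\[
\bR(\bu,\bs)\triangleq\bu-\bw-\bZ(\bar\bs/\bar\bu),\quad
\bD(\bu,\bs)\bx\triangleq\bx+\bZ(\bar\bs\,\bar\bx/\bar\bu^2),\quad
Q_\ell(\bu,\bs)\triangleq q_\ell^0+\sum_jh_{\ell j}\bar s_j/\bar u_j .
\]
The map $\bD(\bu,\bs)$ is linear over $\mathbb{R}$. If $\bv\in\Omega$ and $\bs=\bF(\bv)$, then $\bR(\bv,\bs)=\mathbf{0}$, $Q_\ell(\bv,\bs)=q_\ell(\bv)$, and the Jacobian of $\bF$ at $\bv$ sends $\bx$ to $\bv\,\overline{\bY\bD(\bv,\bs)\bx}$. So the Jacobian is invertible exactly when $\bD(\bv,\bs)$ is. A state with invertible Jacobian is called \emph{non-singular}.

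\subsection{Admissibility}
Let $\vin$ be secured and non-singular, with $\bF(\vin)\in\cS$.
\begin{defn}[\cite{WSL}]
A state is \emph{reachable} for a set of injections if it lies on a continuous path that starts at $\vin$ and whose image under $\bF$ stays in the set. The set is \emph{admissible} if all its reachable states are secured and non-singular.
\end{defn}
\begin{defn}
For $\eps\in(0,1]$, the \emph{enlargement} of $\cS$ is
\[
\cS^{+\eps}\triangleq\{\bs+\mathbf{e}:\bs\in\cS,\ |e_j|\leq\eps\sigma_j\ \forall j\}.
\]
For $\eta,\mu\in(0,1]$, we say that $\cS$ \emph{has margins} $(\eta,\mu)$ if it is admissible and every reachable $\bv$ satisfies
\begin{align}
\big||q_\ell(\bv)|-q_\ell^{\lim}\big|&\geq\eta\qquad\forall\ell,\label{eq:eta}\\
\|\bD(\bv,\bF(\bv))\bx\|_\infty&\geq\mu\|\bx\|_\infty\qquad\forall\bx.\label{eq:mu}
\end{align}
\end{defn}

\subsection{Theoretical Foundations}
We start with a standard consequence of covering-space theory.
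\begin{prop}\label{prop:branch}
If $\cS$ is admissible, then its reachable states form a compact set, which $\bF$ maps homeomorphically onto $\cS$. The same holds for $\cS^{+\eps}$.
\end{prop}
The next theorem turns room in the injection space into margins in the state space.
\begin{thm}\label{thm:margin}
For all $K$, $V^{\max}$ and $\eps\in(0,1]$, there is $\mu=\mu(K,V^{\max},\eps)>0$ with the following property. In every grid with these bounds, of any size and topology, if $\cS^{+\eps}$ is admissible, then $\cS$ has margins $(\eta,\mu)$ with
\[
\eta=\frac{\eps}{2V^{\max}+4K}.
\]
If $K<1$, one can take $\mu=1-K$.
\end{thm}
The difficult part is the existence of $\mu$ for $K\geq1$. A nearly singular state produces two distant reachable states with nearly equal injections. Along a sequence of such grids, we reduce the load-flow equations to a fixed number of unknowns and pass to a limit. The two states then lie in one compact, contractible, real-analytic set. Such a set is a single point, which is a contradiction.
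\begin{rem}
For one fixed grid, local uniqueness implies non-singularity \cite{Vcontrol}. The underlying midpoint property of quadratic maps also proves Theorem 2 of \cite{WSL}, and it is the starting point of our argument. The new content of Theorem~\ref{thm:margin} is a bound that is uniform over all grids. The topological tool is due to Borel and Haefliger \cite{BH}; see \cite{BBR} for an early use in the study of injective real algebraic maps.
\end{rem}

\section{The Admissibility Problem with a Tolerance}
\subsection{Problem Formulation}
\noindent\textbf{$\eps$-Admissibility Problem:} Given the grid, $\vin$, $\cS$ and the capacities, accept if $\cS^{+\eps}$ is admissible, and do not accept if $\cS$ is inadmissible.

Acceptance is thus an exact certificate for $\cS$, as in \cite{WSL}. In addition, a refusal shows that $\cS^{+\eps}$ is inadmissible.

\subsection{Main Result}
\begin{thm}\label{thm:main}
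For any fixed $K$, $V^{\max}$ and $\eps\in(0,1]$, a deterministic algorithm solves the $\eps$-Admissibility Problem in time $C(K,V^{\max},\eps)\,\poly(I)$. The degree of the polynomial is an absolute constant. For fixed $K<1$ and $V^{\max}$, one can take $C=2^{O(1/\eps^2)}$ in general and $C=2^{O(1/\eps)}$ for resistive-inductive grids.
\end{thm}
The experiments in \cite{WSL} search for the largest admissible scaling of an uncertainty set. When the set surrounds the initial injection, this search can now be given a guarantee.
\begin{cor}\label{cor:kappa}
Fix $K$, $V^{\max}$ and $c,\eps\in(0,1]$. Let $\bs^0=\bF(\vin)$, and suppose that $\cS$ contains every $\bs$ with $|s_j-s^0_j|\leq c\sigma_j$ for all $j$. Put $\cS_\kappa=\bs^0+\kappa(\cS-\bs^0)$, and let $\kappa^\star$ be the supremum of the $\kappa\in[0,1]$ for which $\cS_\kappa$ is admissible. Then a value $\kappa\geq\kappa^\star-\eps$ with $\cS_\kappa$ admissible can be computed in polynomial time.
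\end{cor}

\section{A Polynomial-Time Method}
The method takes a rational resolution $\delta\in(0,1/2]$ as part of its input. It makes one run for each constraint $\ell$. Run $\ell$ uses the norm
\[
\|\bx\|^2\triangleq\sum_j\pi_j|x_j|^2,\qquad
\pi_j\triangleq\frac12\Big(\frac{\sigma_j}{P}+|h_{\ell j}|_1\sigma_j\Big).
\]
By \eqref{eq:scale}, the weights $\pi_j$ sum to one.

\subsection{Step 1 of the Method}
Consider the ellipsoid $\mathcal{E}\triangleq\{\bZ(\bsig\bt):\|\bt\|\leq1\}$. If $\bv\in\Omega$ and $\bs=\bF(\bv)\in\cS$, then
\begin{itemize}
\item $\bv-\bw\in\mathcal{E}$, by taking $\bt=\bar\bs/(\bsig\bar\bv)$;
\item every null vector $\bx$ of $\bD(\bv,\bs)$ with $\|\bx\|=1$ lies in $\mathcal{E}$, by taking $\bt=-\bar\bs\,\bar\bx/(\bsig\bar\bv^2)$.
\end{itemize}
This ellipsoid can be approximated by a set whose size does not depend on $N$. Put $\nu\triangleq K/\delta$ for resistive-inductive grids, and $\nu\triangleq K^2/\delta^2$ otherwise.
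\begin{prop}\label{prop:net}
In time $2^{O(\nu)}\poly(I)$, one can compute sets $\mathcal{X}\subset\mathbb{C}^N$ and $\mathcal{U}\subset\Omega$, each of $2^{O(\nu)}$ rational vectors, such that every point of $\mathcal{E}$ is within $\delta$ of $\mathcal{X}$ and every point of $(\bw+\mathcal{E})\cap\Omega$ is within $\delta$ of $\mathcal{U}$.
\end{prop}
The first step selects the points of $\mathcal{U}$ that represent the branch through $\vin$.

\noindent\rule[0.5ex]{\linewidth}{1pt}
\textbf{Method (Step 1)}
\begin{enumerate}[label=(1-\alph*)]
\item Compute $\mathcal{X}$ and $\mathcal{U}$, and add $\vin$ to $\mathcal{U}$.
\item Keep a point $\bu\in\mathcal{U}$ if $\min_{\bs\in\cS}\|\bR(\bu,\bs)\|^2\leq\Gamma^2\delta^2$.
\item Join two kept points if their distance is at most $2\delta$. Let $\mathcal{C}$ be the component of $\vin$ in this graph.
\end{enumerate}
\noindent\rule[0.5ex]{\linewidth}{1pt}

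\subsection{Step 2 of the Method}
The second step looks near $\mathcal{C}$ for an active limit or a null vector.

\noindent\rule[0.5ex]{\linewidth}{1pt}
\textbf{Method (Step 2)}
\begin{enumerate}[label=(2-\alph*)]
\item For each $\bu\in\mathcal{C}$ and each $p\in q_\ell^0+\delta(\mathbb{Z}+\jmath\mathbb{Z})$ with $|p-q_\ell^0|\leq2$ and $\big||p|-q_\ell^{\lim}\big|\leq\delta$, solve
\[
\textbf{[P1]}\qquad\min_{\bs\in\cS}\ \frac{\|\bR(\bu,\bs)\|^2}{\Gamma^2}+\frac{|Q_\ell(\bu,\bs)-p|^2}{9}.
\]
\item For each $\bu\in\mathcal{C}$ and each $\bx\in\mathcal{X}$ with $\|\bx\|\geq1/2$, solve
\[
\textbf{[P2]}\qquad\min_{\bs\in\cS}\ \frac{\|\bR(\bu,\bs)\|^2}{\Gamma^2}+\frac{\|\bD(\bu,\bs)\bx\|^2}{9\Gamma^2}.
\]
\item Accept if, in all $L$ runs, every optimal value exceeds $2\delta^2$.
\end{enumerate}
\noindent\rule[0.5ex]{\linewidth}{1pt}

For fixed $\bu$ and $\bx$, the quantities $\bR$, $Q_\ell$ and $\bD\bx$ are affine in $(\mathrm{Re}\,\bs,\mathrm{Im}\,\bs)$. All these problems are therefore convex quadratic programs.
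\begin{rem}
Enumerating a net for the image of a matrix and solving a convex problem at each point is a known approximation technique \cite{FK,ALSV}. Excluding active limits and null vectors is the approach of \cite{DT}, and boundary exclusion is also used in \cite{WSL}. The added element is (1-c), together with the proof that, for small $\delta$, it does not stray onto another branch.
\end{rem}

\subsection{Validity and Computational Complexity}
\begin{thm}\label{thm:method}
The method has the following properties.
\begin{enumerate}
\item For every $\delta\in(0,1/2]$, if it accepts, then $\cS$ is admissible.
\item It accepts if $\cS$ has margins $(\eta,\mu)$ and
\begin{equation}\label{eq:delta}
\delta\leq\frac1{25}\min\Big\{\frac{\eta\mu}{\Gamma^2},\frac{\mu^2}{\Gamma^4}\Big\}.
\end{equation}
\item It runs in time $2^{O(\nu)}\poly(I,1/\delta)$.
\end{enumerate}
\end{thm}
By compactness, every admissible polytope has some positive margins. It is therefore accepted for all small $\delta$.

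We now turn to lower bounds. The Gap Exponential Time Hypothesis (Gap-ETH) \cite{Dinur,MR} concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some fixed fraction, no $2^{o(n)}$-time algorithm separates satisfiable formulas from those in which every assignment violates that fraction of the clauses.
\begin{thm}\label{thm:lower}
Restrict the $\eps$-Admissibility Problem to resistive-inductive grids with $V^{\max}=4$, where $\cS$ is a product of segments and singletons, and \eqref{eq:mu} holds with $\mu=1/2$ at all reachable states.
\begin{enumerate}
\item Fix any $K>0$. No algorithm solves the problem in time $\poly(I,1/\eps)$ unless $\mathrm{P}=\mathrm{NP}$. Under Gap-ETH, none solves it in time $2^{o(1/\eps)}\poly(I)$.
\item There is a fixed $\eps>0$ for which, with $K$ unrestricted, no algorithm solves it in time $\poly(I)$ unless $\mathrm{P}=\mathrm{NP}$.
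\end{enumerate}
\end{thm}

\subsection{Implementation Issues}
\begin{enumerate}
\item For $K\geq1$, we prove that a suitable $\delta$ exists for Theorem~\ref{thm:main}, but give no formula for it. If $\cS^{+\eps}$ is admissible, trying $\delta=1/2,1/4,\dots$ reaches acceptance within a time bound of the same form. The value of $\delta$ is needed only to draw a conclusion from a refusal.
\item The constants are large, and we make no claim of practical speed. The method of \cite{WSL} is polynomial for all $K$ and can be run first. The combined test accepts whatever either one accepts.
\end{enumerate}

\section{An Example}\label{sec:example}
In this section the slack voltage is $1$ p.u. Join the slack bus to bus 1 by a resistance $1$, and bus 1 to bus 2 by a resistance $1/20$. Take voltage limits $0.9$ and $1.1$, and current limits $2$. Let a source at bus 1 feed a load at bus 2, with $\bi=(1,-1)^T$. Then $\vin=(1,19/20)^T$ is secured. At this state, $\bD$ acts as $\bI+\mathbf{A}$ on real parts and as $\bI-\mathbf{A}$ on imaginary parts, where
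\[
\mathbf{A}=\begin{bmatrix}1&-20/19\\1&-21/19\end{bmatrix},\qquad
\det(\bI+\mathbf{A})=\frac{16}{19},\qquad\det(\bI-\mathbf{A})=\frac{20}{19}.
\]
By the inverse function theorem, every small enough polytope around $\bF(\vin)$ is admissible. Our method accepts it for small $\delta$.

The set built in Step 1 of \cite{WSL} contains only states with $\sum_k|Z_{jk}i_k|<|v_j|$ for all $j$ (see the proof of Proposition 1 there). Here $\sum_k|Z_{1k}i_k|=2>|v_1|$. That method therefore accepts no uncertainty set for this initial state, at any relaxation order.

\section{Conclusions}
When the relative capacity and the ratio of the voltage limits are bounded, admissibility of a polytope can be decided up to any fixed tolerance in polynomial time, on every topology. For resistive-inductive grids with fixed $K<1$, the dependence on the tolerance is optimal under Gap-ETH. An explicit margin $\mu$ for $K\geq1$, and the best dependence of the running time on $K$, remain open.

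\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Proposition \ref{prop:branch}}
\begin{proof}
The set $\bF^{-1}(\cS)$ is closed and semi-algebraic. So it has finitely many connected components, each closed, relatively open and path-connected \cite[Ch.~2]{BCR}. The reachable states form the component of $\vin$. It is secured, hence bounded and compact. By the inverse function theorem, $\bF$ is a local homeomorphism from this component to $\cS$. By compactness, it is a covering map. A connected covering of a convex set is a homeomorphism. The same argument applies to $\cS^{+\eps}$, which is also compact, convex and semi-algebraic.
\end{proof}

\subsection{Proof of Theorem \ref{thm:margin}}
We use two classical facts about a non-empty compact set $\mathcal{Z}$ that is the zero set of a real-analytic map on an open subset of a Euclidean space.
\begin{enumerate}[label=(T\arabic*)]
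\item $\mathcal{Z}$ is homeomorphic to a finite simplicial complex \cite{Loj}. Hence it has finitely many components, and each is a retract of an open neighborhood.
\item $H_d(\mathcal{Z};\mathbb{Z}/2)\neq0$ for $d=\dim\mathcal{Z}$ \cite{BH}. Hence, if $\mathcal{Z}$ is contractible, it is a point.
\end{enumerate}
\begin{proof}
In this proof only, $\|\bt\|^2\triangleq\sum_j\sigma_j|t_j|^2/P$. We describe states by the scaled currents $\bt=\bi/\bsig$, and put
\[
\bB\bt\triangleq\bZ(\bsig\bt),\qquad\bv(\bt)\triangleq\bw+\bB\bt,\qquad
\Phi(\bt)\triangleq\bt\,\overline{\bv(\bt)}=\overline{\bF(\bv(\bt))}/\bsig .
\]
The adjoint of $\bB$ is $\bB^*\bt=\bZ^H(\bsig\bt)$, and the Hilbert--Schmidt norm of $\bB$ is at most $K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:B}
\|\bB\bt\|_\infty\leq K\|\bt\|,\qquad\|\bB^*\bt\|_\infty\leq K\|\bt\|,\qquad\|\bt\|\leq\|\bt\|_\infty .
\end{equation}
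Call $\bt$ \emph{attainable} if $\bv(\bt)$ is reachable for $\cS^{+\eps}$. In that case $1\leq|v_j(\bt)|\leq V^{\max}$ for all $j$.

Let $\bv^0=\bv(\bt^0)$ be reachable for $\cS$, and put
\[
\bb^0=\Phi(\bt^0),\qquad\bD=\bD(\bv^0,\bF(\bv^0)),\qquad\mathcal{B}=\{\bb:\|\bb-\bb^0\|_\infty\leq\eps\}.
\]
Then $\|\bt^0\|_\infty\leq1$ and $\|\bb^0\|_\infty\leq1$. The points of $\mathcal{B}$ correspond to injections in $\cS^{+\eps}$. So a path that starts at an attainable point, and whose image under $\Phi$ lies in $\mathcal{B}$, consists of attainable points. By Proposition~\ref{prop:branch}, each $\bb\in\mathcal{B}$ has exactly one attainable preimage $\mathbf{g}(\bb)$, and $\mathbf{g}$ is continuous.

\emph{1) The explicit margins.} Let $r=\eps/(V^{\max}+2K)\leq1$. If $\|\by\|_\infty\leq r$, then
\[
\|\Phi(\bt^0+\by)-\bb^0\|_\infty=\|\by\,\overline{\bv^0}+(\bt^0+\by)\overline{\bB\by}\|_\infty\leq r(V^{\max}+2K)=\eps .
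\]
All these points $\bt^0+\by$ are thus attainable, hence secured. On them, $q_\ell$ fills the disc centered at $q_\ell(\bv^0)$ of radius $r\sum_j|h_{\ell j}|\sigma_j\geq r/2=\eta$. This disc misses the circle $|q|=q_\ell^{\lim}$, which proves \eqref{eq:eta}. Also, $\|\bD\bx-\bx\|_\infty\leq K\|\bx\|_\infty$. This gives \eqref{eq:mu} with $\mu=1-K$ when $K<1$.

\emph{2) Two distant states with close injections.} Suppose that no $\mu$ exists. Then there is a sequence of instances, indexed by $n$, with the same $K,V^{\max},\eps$, and with states $\bv^0$ and vectors $\bx$ such that $\|\bx\|_\infty=1$ and $\|\bD\bx\|_\infty\to0$. We mostly omit the index $n$, and we pass to subsequences freely.

Put $\by=-\bt^0\bar\bx/\overline{\bv^0}$. Then $\|\by\|_\infty\leq1$ and $\bB\by=\bx-\bD\bx$. For real $\tau$,
\[
\Phi(\bt^0+\tau\by)=\bb^0-\tau\,\bt^0\,\overline{\bD\bx}+\tau^2\by\,\overline{\bB\by}.
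\]
Fix $\tau>0$ with $\tau^2K\leq\eps/2$. Set $\bt^\pm=\bt^0\pm\tau\by$ and $\bb=\bb^0+\tau^2\by\,\overline{\bB\by}$. Then $\|\bb-\bb^0\|_\infty\leq\eps/2$ and $\|\bb\|_\infty\leq2$. For large $n$, the segment from $\bt^-$ to $\bt^+$ is mapped into $\mathcal{B}$, so $\bt^\pm$ are attainable. Moreover,
\begin{equation}\label{eq:pair}
\|\Phi(\bt^\pm)-\bb\|_\infty\to0,\qquad\|\bB(\bt^+-\bt^-)\|_\infty\to2\tau .
\end{equation}

\emph{3) Reduction to a fixed dimension.} We use a Lyapunov--Schmidt reduction. Let $\chi(z)=z/\max\{|z|^2,1/4\}$. This function is $4$-Lipschitz, is bounded by $2$, and equals $1/\bar z$ for $|z|\geq1/2$. Put $\bT(\bt)=\bb\,\chi(\bv(\bt))$, with $\chi$ applied entrywise. Then
\begin{equation}\label{eq:T}
\|\bT(\bt)\|\leq4,\qquad\|\bT(\bt)-\bT(\bt')\|\leq8\|\bB(\bt-\bt')\|,
\end{equation}
and
\begin{equation}\label{eq:PhiT}
\Phi(\bt)-\bb=\overline{\bv(\bt)}\,\big(\bt-\bT(\bt)\big)\qquad\text{if }|v_j(\bt)|\geq1/2\ \forall j .
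\end{equation}

Let $\mathcal{A}$ be the span of the right singular vectors of $\bB$ with singular value at least $1/16$, and let $\Pi$ be the orthogonal projection onto it. We have $\dim\mathcal{A}\leq256K^2$. So we may assume that the dimension is a constant $k$, and identify $\mathcal{A}$ isometrically with $\mathbb{C}^k$. Every $\ba\in\mathcal{A}$ equals $\bB^*\boldsymbol\psi$ for some $\boldsymbol\psi$ with $\|\boldsymbol\psi\|\leq16\|\ba\|$. By \eqref{eq:B},
\begin{equation}\label{eq:Ainf}
\|\ba\|_\infty\leq16K\|\ba\|\qquad\forall\ba\in\mathcal{A}.
\end{equation}

For $\ba\in\mathcal{A}$, the map $\bz\mapsto(\bI-\Pi)\bT(\ba+\bz)$ is a contraction of $\mathcal{A}^\perp$ with factor $1/2$, by \eqref{eq:T}. Its fixed point $\bz(\ba)$ is $16K$-Lipschitz in $\ba$. Define
\[
\bt_n(\ba)=\ba+\bz(\ba),\qquad
\bE_n(\ba)=\bt_n(\ba)-\bT(\bt_n(\ba))=\ba-\Pi\bT(\bt_n(\ba))\in\mathcal{A}.
\]
The maps $\bE_n$ are uniformly Lipschitz and satisfy $\|\bE_n(\ba)-\ba\|\leq4$. By the Arzel\`a--Ascoli theorem, we may assume that they converge, uniformly on bounded sets, to a map $\bE:\mathbb{C}^k\to\mathbb{C}^k$ with $\|\bE(\ba)-\ba\|\leq4$.

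Two estimates relate $\bE_n$ to $\Phi$. First, let $\bt$ be attainable. By \eqref{eq:PhiT}, $\|\bt-\bT(\bt)\|\leq\|\Phi(\bt)-\bb\|_\infty$. The contraction property and \eqref{eq:T} then give, with $C_1=3+16K$,
\begin{equation}\label{eq:down}
\|\bt-\bt_n(\Pi\bt)\|\leq2\|\Phi(\bt)-\bb\|_\infty,\qquad
\|\bE_n(\Pi\bt)\|\leq C_1\|\Phi(\bt)-\bb\|_\infty .
\end{equation}
Second, if $1/2\leq|v_j(\bt_n(\ba))|\leq2V^{\max}$ for all $j$, then \eqref{eq:PhiT} and \eqref{eq:Ainf} give, with $C_2=32KV^{\max}$,
\begin{equation}\label{eq:up}
\|\Phi(\bt_n(\ba))-\bb\|_\infty\leq C_2\|\bE_n(\ba)\|.
\end{equation}
Put $\ba_n^\star=\Pi\mathbf{g}(\bb)$. By \eqref{eq:down}, $\bt_n(\ba_n^\star)=\mathbf{g}(\bb)$. The sequences $\ba_n^\star$ and $\Pi\bt^\pm$ are bounded, so we may assume $\ba_n^\star\to\ba^\star$ and $\Pi\bt^\pm\to\ba^\pm$. By \eqref{eq:pair} and \eqref{eq:down}, all three limits are zeros of $\bE$.

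\emph{4) The limit is analytic.} Let $\alpha=\eps/(4C_2)$, and let $\mathcal{W}$ be the component of $\ba^\star$ in the bounded open set $\{\|\bE\|<\alpha\}$. For large $n$, we have $\ba_n^\star\in\mathcal{W}$ and $\|\bE_n\|<2\alpha$ on $\mathcal{W}$.

For such $n$, the point $\bt_n(\ba)$ is attainable for every $\ba\in\mathcal{W}$. Indeed, the set of $\ba\in\mathcal{W}$ with this property contains $\ba_n^\star$. It is closed in $\mathcal{W}$ by Proposition~\ref{prop:branch}. It is also open: on a small ball around any of its points, \eqref{eq:up} applies and gives $\|\Phi(\bt_n(\cdot))-\bb\|_\infty\leq\eps/2$, so $\Phi(\bt_n(\cdot))\in\mathcal{B}$ on that ball.

Now fix $\ba\in\mathcal{W}$, so that $|v_j(\bt_n(\ba))|\geq1$ for all $j$. Treat $\bt$ and $\bar\bt$ as independent variables $(\bt,\bt')$, measured by the larger of their two norms. The pair $(\bT,\bar\bT)$ becomes
\[
(\bt,\bt')\mapsto\big(\bb/(\bar\bw+\bar\bB\bt'),\ \bar\bb/(\bw+\bB\bt)\big).
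\]
Within distance $1/(2K)$ of $(\bt_n(\ba),\overline{\bt_n(\ba)})$, all denominators have modulus at least $1/2$, by \eqref{eq:B}. There this map is holomorphic and obeys the analogue of \eqref{eq:T}. Let $r_0=1/(2K(1+16K))$. For complex parameters within $r_0$ of $(\ba,\bar\ba)$, the extended contraction maps the ball of radius $16Kr_0$ around $(\bz(\ba),\overline{\bz(\ba)})$ into itself. Its fixed point is a uniform limit of holomorphic iterates. Thus $\bE_n$ extends holomorphically to a complex ball, with radius and bound independent of $n$. By Montel's theorem, $\bE$ is real-analytic on $\mathcal{W}$.

\emph{5) The component of $\ba^\star$ is a point.} The zero set of $\bE$ in $\mathcal{W}$ is compact, because $\|\bE\|=\alpha$ on $\partial\mathcal{W}$. Let $\mathcal{Z}$ be its component containing $\ba^\star$. By (T1), there is an open neighborhood $\mathcal{O}$ that retracts onto $\mathcal{Z}$ and whose closure lies in $\mathcal{W}$ and contains no other zeros. Hence there is $\beta>0$ such that $\|\bE_n\|\geq\beta$ on $\partial\mathcal{O}$ for all large $n$.

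For attainable $\bt$ with $\Phi(\bt)\in\mathcal{B}$, consider the path
\[
\lambda\mapsto\Pi\,\mathbf{g}\big((1-\lambda)\Phi(\bt)+\lambda\bb\big),\qquad\lambda\in[0,1].
\]
It depends continuously on $\bt$, and it runs from $\Pi\bt$ to $\ba_n^\star$, which lies in $\mathcal{O}$ for large $n$. By \eqref{eq:down}, $\|\bE_n\|\leq C_1\|\Phi(\bt)-\bb\|_\infty$ along it. So the whole path lies in $\mathcal{O}$ whenever
\begin{equation}\label{eq:small}
C_1\|\Phi(\bt)-\bb\|_\infty<\beta .
\end{equation}
Since $\bE_n\to\mathbf{0}$ uniformly on $\mathcal{Z}$, \eqref{eq:up} shows that, for large $n$, \eqref{eq:small} holds for all $\bt=\bt_n(\ba)$ with $\ba\in\mathcal{Z}$. As $\Pi\bt_n(\ba)=\ba$, these paths contract $\mathcal{Z}$ to a point inside $\mathcal{O}$. Composing with the retraction shows that $\mathcal{Z}$ is contractible. By (T2), $\mathcal{Z}=\{\ba^\star\}$.

By \eqref{eq:pair}, condition \eqref{eq:small} also holds for $\bt^\pm$ when $n$ is large. So $\Pi\bt^\pm\in\mathcal{O}$, and the zeros $\ba^\pm$ lie in the closure of $\mathcal{O}$. Hence $\ba^+=\ba^-=\ba^\star$. Now \eqref{eq:down} and the uniform Lipschitz bound on $\bt_n$ give $\|\bt^+-\bt^-\|\to0$. By \eqref{eq:B}, this contradicts \eqref{eq:pair}.
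\end{proof}

\subsection{Proof of Proposition \ref{prop:net}}
\begin{proof}
Multiplication by $\mathbf{M}_1=\mathrm{diag}(\sqrt{\pi_j})$ turns $\|\cdot\|$ into the Euclidean norm. It sends $\mathcal{E}$ to the image of the unit ball under $\mathbf{M}=\mathbf{M}_1\bZ\mathbf{M}_2$, where $\mathbf{M}_2=\mathrm{diag}(\sigma_j/\sqrt{\pi_j})$. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the singular values of $\mathbf{M}$. Since $\sum_j\pi_j=1$ and $\sum_j\sigma_j^2/\pi_j\leq2P^2$, we have $\sum_r\lambda_r^2\leq2K^2$.

In a resistive-inductive grid, let $\mathbf{H}$ be $\mathrm{Re}\,\bZ$ or $\mathrm{Im}\,\bZ$. The nuclear norm of $\mathbf{M}_1\mathbf{H}\mathbf{M}_2$ is at most
\[
\|\mathbf{M}_1\mathbf{H}^{1/2}\|_F\,\|\mathbf{H}^{1/2}\mathbf{M}_2\|_F\leq\sqrt2\,P\max_jH_{jj}\leq\sqrt2K .
\]
So in this case $\sum_r\lambda_r\leq3K$.

Put $\theta=\delta/9$. Let $k$ be the number of $\lambda_r>\theta$, and let $\nu'=\sum_{r\leq k}\lambda_r/\theta$. Then $k\leq\nu'\leq\sum_r\lambda_r^2/\theta^2$, and $\nu'=O(\nu)$ in both cases.

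Projecting a point of the ellipsoid onto the first $k$ left singular vectors moves it by at most $\theta$. If $k=0$, take $\mathcal{X}=\{\mathbf{0}\}$. Otherwise, round the $2k$ real coordinates toward zero, to multiples of $\theta/\sqrt k$. This moves the point by at most $\sqrt2\,\theta$ and keeps it in the ellipsoid. The results correspond to vectors $\mathbf{m}\in(\mathbb{Z}+\jmath\mathbb{Z})^k$ with $\sum_r\theta^2|m_r|^2/\lambda_r^2\leq k$. Their number is at most
\[
e^k\prod_{r\leq k}\Big(\sum_{m\in\mathbb{Z}}e^{-\theta^2m^2/\lambda_r^2}\Big)^2\leq e^k\prod_{r\leq k}(1+2\lambda_r/\theta)^2\leq e^{5\nu'}.
\]
They can be listed by backtracking, since every feasible prefix extends by zeros. The error so far is below $5\theta/2$. Computing the singular value decomposition and the points to polynomially many bits adds at most $\theta/2$. We obtain a rational set $\mathcal{X}$ within $\delta/3$ of every point of $\mathcal{E}$.

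For each $\bx\in\mathcal{X}$, take a point of $\Omega$ nearest to $\bw+\bx$, found entry by entry. Approximate it within $\delta/3$ by a rational point of $\Omega$, and let $\mathcal{U}$ consist of these points. If $\bv\in\Omega$ is within $\delta/3$ of $\bw+\bx$, then it is within $2\delta/3$ of the nearest point, hence within $\delta$ of $\mathcal{U}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:method}}
\begin{proof}
In each run, $\sigma_j\leq2P\pi_j$ and $|h_{\ell j}|\sigma_j\leq2\pi_j$. Hence
\[
\|\bx\|\leq\|\bx\|_\infty,\qquad\|\bZ(\bsig\bx\by)\|_\infty\leq2K\|\bx\|\|\by\|,\qquad\sum_j|h_{\ell j}|\sigma_j|x_j|\leq2\|\bx\| .
\]
For scalars with $|u|,|v|\geq1$, we have
\[
\Big|\frac1u-\frac1v\Big|\leq|u-v|,\qquad\Big|\frac1{u^2}-\frac1{v^2}\Big|\leq2|u-v|,\qquad\frac1u-\frac1v+\frac{u-v}{v^2}=\frac{(u-v)^2}{uv^2}.
\]
Therefore, for $\bu,\bv\in\Omega$, $\bs\in\cS$ and $d=\|\bu-\bv\|$,
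\begin{gather}
\|\bR(\bu,\bs)-\bR(\bv,\bs)\|\leq\Gamma d,\qquad|Q_\ell(\bu,\bs)-Q_\ell(\bv,\bs)|\leq2d,\label{eq:lip}\\
\|\bD(\bu,\bs)\bx-\bx\|_\infty\leq2K\|\bx\|,\qquad\|\bD(\bu,\bs)\bx-\bD(\bv,\bs)\bx\|\leq2\Gamma d\|\bx\|,\label{eq:lipD}\\
\|\bR(\bu,\bs)-\bR(\bv,\bs)-\bD(\bv,\bs)(\bu-\bv)\|_\infty\leq2Kd^2.\label{eq:taylor}
\end{gather}

\emph{Item 1.} Suppose that $\cS$ is inadmissible. Take a path $\bv(\tau)$ that shows this, and stop it at the first state $\bv^\star$ that is singular or not secured. Put $\bs^\star=\bF(\bv^\star)$. The stopped path lies in $\Omega$, and so in $\bw+\mathcal{E}$.

In each run, the finitely many closed sets $\{\tau:\|\bv(\tau)-\bu\|\leq\delta\}$, $\bu\in\mathcal{U}$, cover the time interval. If the set of $\bu$ is non-empty, then $\bu$ is kept, by \eqref{eq:lip}. If two sets meet, their points are joined. The interval is connected, and the set of $\vin$ contains $0$. So some $\bu\in\mathcal{C}$ has $\|\bu-\bv^\star\|\leq\delta$, and thus $\|\bR(\bu,\bs^\star)\|\leq\Gamma\delta$.

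If $\bv^\star$ is not secured, then $|q_\ell(\bv^\star)|=q_\ell^{\lim}$ for some $\ell$, by continuity. In run $\ell$, let $p$ be a lattice point nearest to $q_\ell(\bv^\star)$. It is examined in (2-a), because $|q_\ell(\bv^\star)-q_\ell^0|\leq1$. By \eqref{eq:lip}, $|Q_\ell(\bu,\bs^\star)-p|\leq3\delta$. So P1 has value at most $2\delta^2$.

If $\bv^\star$ is singular, take any run and a null vector $\bx^\star$ of $\bD(\bv^\star,\bs^\star)$ with $\|\bx^\star\|=1$. It lies in $\mathcal{E}$, so it is within $\delta$ of some $\bx\in\mathcal{X}$, and $\|\bx\|\geq1/2$. By \eqref{eq:lipD},
\[
\|\bD(\bu,\bs^\star)\bx\|\leq\|\bD(\bu,\bs^\star)(\bx-\bx^\star)\|+\|\bD(\bu,\bs^\star)\bx^\star\|\leq3\Gamma\delta .
\]
So P2 has value at most $2\delta^2$. In both cases, the method does not accept.

\emph{Item 2.} Fix a run. Let $\bG$ be the continuous inverse of $\bF$ on $\cS$ given by Proposition~\ref{prop:branch}, and put $\Lambda=\Gamma/\mu$. For $\bD=\bD(\bG(\bs),\bs)$, we have $\bD^{-1}=\bI-\bD^{-1}(\bD-\bI)$. So \eqref{eq:mu} and \eqref{eq:lipD} give
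\begin{equation}\label{eq:inv}
\|\bD^{-1}\by\|\leq(1+2K/\mu)\|\by\|\leq\Lambda\|\by\|.
\end{equation}
Apply $\bD^{-1}$ to the vector in \eqref{eq:taylor}, with $\bv=\bG(\bs)$. By \eqref{eq:mu} and \eqref{eq:inv}, the distance $d=\|\bu-\bG(\bs)\|$ satisfies
\begin{equation}\label{eq:gap}
d\leq\Lambda\big(\|\bR(\bu,\bs)\|+d^2\big).
\end{equation}
Put $\rho=6\Lambda\Gamma\delta$. By \eqref{eq:delta}, $\rho+2\delta\leq8\Lambda\Gamma\delta<1/(2\Lambda)$.

For $\bu\in\Omega$, the set $\cS(\bu)=\{\bs\in\cS:\|\bR(\bu,\bs)\|\leq3\Gamma\delta\}$ is convex. By \eqref{eq:gap}, the continuous function $\|\bu-\bG(\bs)\|$ takes no value in $(\rho,1/(2\Lambda)]$ on this set. So if it is at most $1/(2\Lambda)$ at one point of $\cS(\bu)$, then
\begin{equation}\label{eq:good}
\|\bu-\bG(\bs)\|\leq\rho\qquad\forall\bs\in\cS(\bu).
\end{equation}
In particular, \eqref{eq:good} holds for $\vin$. Suppose that it holds for a kept point $\bu$, and that $\bu'$ is joined to $\bu$. Choose $\bs\in\cS$ with $\|\bR(\bu,\bs)\|\leq\Gamma\delta$. By \eqref{eq:lip}, $\bs\in\cS(\bu')$, and $\|\bu'-\bG(\bs)\|\leq\rho+2\delta<1/(2\Lambda)$. So \eqref{eq:good} holds for $\bu'$. By induction, it holds throughout $\mathcal{C}$.

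Now suppose that P1 or P2 has value at most $2\delta^2$, attained at $\bs$. Then $\bs\in\cS(\bu)$, and \eqref{eq:good} applies. For P1, we have $|Q_\ell(\bu,\bs)-p|\leq5\delta$, so
\[
\big||q_\ell(\bG(\bs))|-q_\ell^{\lim}\big|\leq2\rho+6\delta\leq18\Lambda\Gamma\delta<\eta .
\]
This contradicts \eqref{eq:eta}. For P2, we have $\|\bD(\bu,\bs)\bx\|\leq5\Gamma\delta\leq10\Gamma\delta\|\bx\|$, so
\[
\|\bD(\bG(\bs),\bs)\bx\|\leq(10\Gamma\delta+2\Gamma\rho)\|\bx\|\leq22\Lambda\Gamma^2\delta\|\bx\|<\|\bx\|/\Lambda .
\]
This contradicts \eqref{eq:inv}. Hence the method accepts.

\emph{Item 3.} By Proposition~\ref{prop:net}, each of the $L$ runs searches a graph of size $2^{O(\nu)}$ and solves $2^{O(\nu)}O(\delta^{-2})$ convex quadratic programs over $\cS$. Their data are rational and of polynomial length. Such programs can be solved exactly in polynomial time \cite{KTK}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:kappa}}
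\begin{proof}
Take $\eta$ and $\mu$ from Theorem~\ref{thm:margin}. Run the method with the largest power of $1/2$ that satisfies \eqref{eq:delta}. This $\delta$ depends only on $K$, $V^{\max}$ and $\eps$. For fixed $K<1$ and $V^{\max}$, it is $\Theta(\eps)$. Theorem~\ref{thm:method} now gives Theorem~\ref{thm:main}.

For the corollary, test $\cS_\kappa$ with tolerance $c\eps/3$ for every multiple $\kappa\in[0,1]$ of $\eps/3$, always with the same capacities. Return the largest accepted value, or $0$ if there is none. The set $\cS_0$ is admissible because $\vin$ is non-singular. The $(c\eps/3)$-enlargement of $\cS_\kappa$ lies in $\cS_{\kappa+\eps/3}$, so every tested $\kappa<\kappa^\star-\eps/3$ is accepted. The returned value is therefore at least $\kappa^\star-2\eps/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We use the following consequence of the PCP theorem \cite{ALMSS} and the linear-size reductions of \cite{PY}. There are constants $\Delta$ and $\beta\in(0,1)$ for which this task is NP-hard: given a graph with $n$ vertices and degrees at most $\Delta$, and a number $c\in[0,\Delta n]$, decide whether its maximum cut $c^\star$ satisfies $c^\star\geq c$ or $c^\star\leq c-\beta n$. Under Gap-ETH, the same reductions exclude time $2^{o(n)}$.
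\begin{proof}
Let $\mathbf{L}$ be the Laplacian of the graph. Let $\gamma>0$ be a small rational constant, let $0<\sigma\leq\gamma^2$ be rational, and put $\eps=\gamma^2\sigma$. In the estimates below, the constants in $O(\cdot)$ depend only on $\Delta$. We take the slack voltage to be $1$ and the voltage limits to be $1/2$ and $2$, with one exception given later. Passing to the units of Section~\ref{sec:model} gives $V^{\max}=4$ and multiplies $P$ by $4$. It changes neither $\eps$ nor $\bD$.

\emph{The grid.} There is one bus for each vertex, and there is a hub bus. Join the hub to the slack bus by a resistance $r=\gamma^2/n$. Join each vertex bus to the hub by an impedance $z=1+2\jmath$. Replace each edge of the graph by a conductance $\gamma$. The grid is resistive-inductive, $\bw=\mathbf{1}$, and
\[
\bZ=r\mathbf{1}\mathbf{1}^T+(\bZ_0\oplus0),\qquad\bZ_0=(z^{-1}\bI+\gamma\mathbf{L})^{-1}=z\bI-\gamma z^2\mathbf{L}+O(\gamma^2),
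\]
where the error is measured in the maximum row-sum norm. In this norm, $\bZ=O(1)$. Since $\mathrm{Re}\,z^2=-3$, the vertex block of $\mathrm{Re}\,\bZ$ is $\bI+3\gamma\mathbf{L}+O(\gamma^2)$.

Let $\cS$ consist of the injections $\jmath\by$, where $\by$ is real, $|y_j|\leq\sigma$ at the vertex buses, and $y_{\mathrm{hub}}=0$. All capacities equal $\sigma$, so the relative capacity is $O(n\sigma)$. Let $\vin=\mathbf{1}$, and take the branch limits large enough to be inactive.

\emph{The reachable states.} For $\bs\in\cS^{+\eps}$ and small $\gamma$, the map $\bv\mapsto\mathbf{1}+\bZ(\bar\bs/\bar\bv)$ is a contraction of the ball $\|\bv-\mathbf{1}\|_\infty\leq1/4$, with factor $O(\sigma)\leq1/2$. Its fixed point depends continuously on $\bs$ and satisfies \eqref{eq:mu} with $\mu=1/2$. By the inverse function theorem, a continuous trajectory from $\mathbf{1}$ with injections in $\cS^{+\eps}$ cannot leave these fixed points. They are therefore the reachable states.

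Write $\bs=\jmath\by+\mathbf{e}$ with $\|\mathbf{e}\|_\infty\leq\eps\sigma$. Entry by entry, $\bv=\mathbf{1}+\bZ\bar\bs+O(\sigma^2)$, and so
\[
\bi=\bar\bs/\bar\bv=\bar\bs-\bar\bs\,(\bar\bZ\bs)+O(\sigma^3)=-\jmath\by-\by\,(\bar\bZ\by)+O(\gamma^2\sigma^2).
\]
The hub voltage is $1+r\sum_ji_j$. Its imaginary part is $O(rn\sigma)$. Its modulus therefore differs from its real part by $O(r^2n^2\sigma^2)=O(r\gamma^2n\sigma^2)$. With $\by$ restricted to the vertex buses, we get
\begin{equation}\label{eq:hub}
|v_{\mathrm{hub}}|=1-r\big(\by^T\by+3\gamma\,\by^T\mathbf{L}\by+O(\gamma^2n\sigma^2)\big).
\end{equation}

\emph{The gap.} The quadratic form in \eqref{eq:hub} is convex. Its maximum over the cube is attained at a vertex and equals $\sigma^2(n+12\gamma c^\star)$. Fix $\gamma$ so small that the error term in \eqref{eq:hub} is less than $6\gamma\beta n\sigma^2$ in absolute value. Set
\[
V_{\mathrm{hub}}^{\min}=1-r\sigma^2(n+12\gamma c-6\gamma\beta n),
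\]
which lies in $(1/2,1)$ for small $\gamma$. If $c^\star\geq c$, some state reachable for $\cS$ violates this limit, so $\cS$ is inadmissible. If $c^\star\leq c-\beta n$, all states reachable for $\cS^{+\eps}$ satisfy it, so $\cS^{+\eps}$ is admissible.

For item 1, take $\sigma=c_0/n$, with a constant $c_0\leq\gamma^2$ small enough that the relative capacity is at most $K$. Then $1/\eps=\Theta(n)$ and $I=\poly(n)$, which gives both claims. For item 2, take $\sigma=\gamma^2$, so that $\eps=\gamma^4$ is constant.
\end{proof}

\begin{thebibliography}{99}
\bibitem{WSL} C. Wang, E. Stai, and J.-Y. Le Boudec, ``A polynomial-time method for testing admissibility of uncertain power injections in microgrids,'' arXiv:1810.06256.
\bibitem{Vcontrol} C. Wang, J.-Y. Le Boudec, and M. Paolone, ``Controlling the electrical state via uncertain power injections in three-phase distribution networks,'' \emph{IEEE Trans. Smart Grid}, vol. 10, 2019.
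\bibitem{WCW} Z. Wang, B. Cui, and J. Wang, ``A necessary condition for power flow insolvability in power distribution systems with distributed generators,'' arXiv:1707.02675.
\bibitem{BZ} S. Bolognani and S. Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' arXiv:1403.5031.
\bibitem{WBLP} C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, ``Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks,'' arXiv:1602.08372.
\bibitem{DT} K. Dvijotham and K. Turitsyn, ``Construction of power flow feasibility sets,'' arXiv:1506.07191.
\bibitem{DKLR} K. Dvijotham, B. Krishnamoorthy, Y. Luo, and B. Rapone, ``Robust feasibility of systems of quadratic equations using topological degree theory,'' arXiv:1907.12206.
\bibitem{LTMR} D. Lee, K. Turitsyn, D. K. Molzahn, and L. A. Roald, ``Robust AC optimal power flow with robust convex restriction,'' arXiv:2005.04835.
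\bibitem{BM} D. Bienstock and G. Mu\~noz, ``LP formulations for mixed-integer polynomial optimization problems,'' arXiv:1501.00288.
\bibitem{LGV} K. Lehmann, A. Grastien, and P. Van Hentenryck, ``AC-feasibility on tree networks is NP-hard,'' arXiv:1410.8253.
\bibitem{BV} D. Bienstock and A. Verma, ``Strong NP-hardness of AC power flows feasibility,'' arXiv:1512.07315.
\bibitem{BH} A. Borel and A. Haefliger, ``La classe d'homologie fondamentale d'un espace analytique,'' \emph{Bull. Soc. Math. France}, vol. 89, 1961.
\bibitem{BBR} A. Bia{\l}ynicki-Birula and M. Rosenlicht, ``Injective morphisms of real algebraic varieties,'' \emph{Proc. Amer. Math. Soc.}, vol. 13, 1962.
\bibitem{FK} A. Frieze and R. Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol. 19, 1999.
\bibitem{ALSV} N. Alon, T. Lee, A. Shraibman, and S. Vempala, ``The approximate rank of a matrix and its algorithmic applications,'' in \emph{Proc. STOC}, 2013.
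\bibitem{Dinur} I. Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC TR16-128, 2016.
\bibitem{MR} P. Manurangsi and P. Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{Proc. ICALP}, 2017.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Loj} S. {\L}ojasiewicz, ``Triangulation of semi-analytic sets,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 18, 1964.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, ``The polynomial solvability of convex quadratic programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 20, 1980.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. System Sci.}, vol. 43, 1991.
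\end{thebibliography}
\end{document}
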